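# A Short Proof for Causal Graph Search under Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determines a causal graph only up to Markov equivalence, and the interventions used to orient the remaining edges may miss their targets. Choo, Shiragur and Uhler modelled this by letting each action intervene on a random set of vertices. Their main theorem recovers a causal graph on $n$ vertices at an expected cost of $O(\log^4 n)$ times the largest verification cost in its equivalence class. We give a simpler proof, which also improves the ratio to $O(\log^2 n)$ under the same assumptions. The algorithm has logarithmically many phases, and each phase makes two calls to one subroutine.

## 1 Introduction

Causal relationships are commonly represented by a directed acyclic graph (DAG). Observations identify this DAG only up to its Markov equivalence class [VP90], so one would like to learn the rest from a cheap sequence of interventions. Adaptive algorithms with polylogarithmic guarantees are known when every intervention hits exactly its target [CSB22, CS23].

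Motivated by experiments such as gene knockouts, where this can fail, Choo, Shiragur and Uhler [CSU24] introduced a model of *off-target* interventions. They gave a search algorithm for it with competitive ratio $O(\log^4 n)$. To our knowledge, theirs is the only earlier proof of a polylogarithmic ratio in this model. Here we give a shorter one.

### 1.1 The off-target intervention model

There is an unknown DAG $G^*=(V,E)$ on $n$ vertices, and there are actions $A_1,\dots,A_k$ with costs $w_1,\dots,w_k\ge 0$. Each time $A_i$ is performed, a set $S\subseteq V$ is drawn from a distribution $\mathcal D_i$, independently of the past, and intervened upon. The set $S$ *cuts* an edge if it contains exactly one of its endpoints.

**Algorithmic assumptions.** These are the assumptions of [CSU24].

1. The essential graph $\mathcal E(G^*)$ and the costs are given.
2. The probability $c_i(e)$ that $A_i$ cuts $e$ is given, for every action $A_i$ and edge $e$.
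3. After each action, the algorithm sees $S$ and the direction of every edge that $S$ cuts.

The events that one action cuts different edges may be arbitrarily correlated.

### 1.2 Our contributions

The algorithm of [CSU24] halves every chain component in each phase. It first orients the edges inside a clique separator. This may leave a large component held together by one separator vertex $u$. A further loop breaks up that component by repeatedly finding separators in the neighborhood of $u$, orienting them, and cutting the edges from $u$ to their sources. We make two simplifications.

1. **We remove that further loop.** A chain component may keep one old separator vertex $u$, and we only halve the pieces hanging from it. In each piece, one clique of neighbors of $u$ blocks every path from $u$ to the next separator. A single subroutine call therefore detaches $u$ from all the new separators.
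2. **We do not wait for all the chosen edges to be cut.** Cutting each with constant probability already orients a constant fraction of the relevant edges in expectation.

Each change saves one logarithmic factor. We use no lemma of [CSU24].

**Outline of paper.** Section 2 collects background and related work, and Section 3 states the theorem. Section 4 turns a candidate DAG into a cheap round of actions. Section 5 gives the search algorithm and proves the theorem, and Section 6 concludes. Two routine proofs about chordal graphs are in Appendix A.

## 2 Preliminaries and related work

Logarithms are in base 2. We write $N(v)$ for the neighbors of $v$ and $\mathrm{Pa}(v)$ for its parents, and we identify an induced subgraph with its vertex set. An arc $u\to v$ of a DAG is a *covered edge* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. The Markov equivalence class of $G^*$ is denoted by $[G^*]$.

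Let $\mathcal I$ consist of the empty set and the interventions made so far. Call a DAG *consistent* if it lies in $[G^*]$ and agrees with $G^*$ on every edge cut so far. These DAGs form the $\mathcal I$-Markov equivalence class of $G^*$ [HB12, Theorem 10]. The *interventional essential graph* $\mathcal E_{\mathcal I}(G^*)$ directs the edges on which all consistent DAGs agree, and leaves the others undirected. It equals $\mathcal E(G^*)$ at the start and can be updated in polynomial time by the Meek rules [Mee95].

Throughout, $U$ is the graph on $V$ formed by the currently undirected edges. Its connected components are the *chain components*. The graph $U$ only loses edges over time, and it contains no edge that has been cut.

A graph is *chordal* if every cycle of length at least four has a chord. A vertex ordering is *perfect* if the earlier neighbors of each vertex form a clique. We use three standard results.

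**Theorem 1** ([HB12, Proposition 16 and Theorem 18]). *The graph $U$ is chordal, and $\mathcal E_{\mathcal I}(G^*)$ has no partially directed cycle and no induced subgraph $a\to b-c$. Orienting each chain component from earlier to later along a perfect ordering gives a consistent DAG.*

In particular, no arc of $\mathcal E_{\mathcal I}(G^*)$ joins two vertices of the same chain component. Also, all vertices of a chain component have the same parents in $\mathcal E_{\mathcal I}(G^*)$. Indeed, if $a\to b-c$, then $a$ and $c$ are adjacent, and only $a\to c$ avoids a partially directed cycle.

**Theorem 2** ([Dir61]). *A chordal graph that is not complete has two nonadjacent simplicial vertices, that is, vertices whose neighborhoods are cliques.*

Hence any clique of a chordal graph, listed in any order, begins some perfect ordering. To build it from the end, repeatedly remove a simplicial vertex outside the clique.

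**Theorem 3** ([GRE84]). *In a chordal graph on $m\ge1$ vertices, one can find in polynomial time a clique whose removal leaves connected components with at most $m/2$ vertices each.*

We call such a clique a *1/2-clique separator*.

Several of our ingredients come from earlier work. Recursing on 1/2-clique separators is the approach of [CSB22] to on-target search. The benchmark $\overline\nu^{\max}$ defined below is due to [CS23]. That paper also bounds the benchmark from below using a vertex together with one clique of its neighbors in each piece hanging from it. This is the configuration that we call a flower, and the orientation in Lemma 8 is theirs.

The linear program in Section 4, its lower bound and its rounding come from the work of [GV06] on stochastic set cover. From [CSU24] we take the idea of applying this program to the covered edges of a guessed DAG, and the observation that cutting consecutive pairs of an ordered clique breaks up the clique.

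## 3 Results

As in [CSU24], the *verification cost* $\overline\nu(G)$ is the least expected cost of an adaptive, possibly randomized, policy that performs actions until every covered edge of $G$ has been cut. The benchmark is
$$\overline\nu^{\max}(G^*)=\max_{G\in[G^*]}\overline\nu(G).$$
We assume that it is finite, since otherwise there is no cost bound to prove. The main theorem of [CSU24] is the following statement with the bound $O(\overline\nu^{\max}(G^*)\cdot\log^4 n)$.

**Theorem 4.** *For every DAG $G^*$, Algorithm 1 recovers $G^*$ from $\mathcal E(G^*)$ with probability one. It runs in expected polynomial time, and its expected cost is at most $8(1+\log n)^2\cdot\overline\nu^{\max}(G^*)$.*

One logarithmic factor counts the phases. The other counts the rounds of actions within a phase.

**Remark about running time.** The running time excludes carrying out the actions and reading their outcomes. The same convention is needed in [CSU24], because a single edge with cut probability $\varepsilon$ requires $1/\varepsilon$ actions in expectation. Our algorithm uses $O(\log^2 n)$ rounds in expectation and computes each round in polynomial time.

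## 4 Verification

The following lemma is the only place where the costs and cut probabilities enter.

**Lemma 5.** *Given $G\in[G^*]$, one can sample in polynomial time a multiset of actions that has expected cost at most $\overline\nu(G)$ and cuts each covered edge of $G$ with probability at least $3/5$.*

*Proof.* Consider the linear program
$$\text{minimize }\sum_i w_ix_i\quad\text{subject to}\quad x\ge0,\qquad \sum_i c_i(e)\,x_i\ge1\ \text{ for every covered edge } e \text{ of } G.$$
Take any policy of finite expected cost that cuts all covered edges, and let $x_i$ be the expected number of times it performs $A_i$. Its expected cost is $\sum_i w_ix_i$. Since every draw is independent of the past, the expected number of times it cuts a covered edge $e$ is $\sum_i c_i(e)x_i$, and this is at least 1. (An infinite $x_i$ has $w_i=0$ and can be replaced by a large finite number.) So the optimal value is at most $\overline\nu(G)$.

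Now let $x$ be an optimal solution. Independently for each $i$, take $\lfloor x_i\rfloor$ copies of $A_i$, and one more with probability $f_i=x_i-\lfloor x_i\rfloor$. The expected cost is $\sum_i w_ix_i$. A covered edge $e$ is missed with probability
$$\prod_i\bigl(1-c_i(e)\bigr)^{\lfloor x_i\rfloor}\bigl(1-f_i\,c_i(e)\bigr)\le\exp\Bigl(-\sum_i c_i(e)x_i\Bigr)\le\exp(-1)<\frac25.\qquad\square$$

Performing these actions is called a *round for $G$*.

## 5 Search

Call a set of vertices *shattered* if no chain component contains two of them. A shattered set stays shattered, and $G^*$ is recovered once $V$ is shattered.

### 5.1 A search algorithm with two calls per phase

We grow a shattered set $X$, adding in each phase a separator of every component of $U-X$. Before adding the separators, we must detach them from $X$. The next lemma shows that one clique per component suffices for this.

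**Lemma 6.** *Let $H$ be a chordal graph, $u$ a vertex, and $K$ a clique not containing $u$. One can find in polynomial time a clique $Z\subseteq N(u)$ that meets every path from $u$ to $K$.*

We call $Z$ a *gate* from $u$ to $K$. It may intersect $K$. The proof, in Appendix A, is the classical argument that minimal separators of chordal graphs are cliques [Dir61].

> **Algorithm 1: FlowerSearch.**
>
> 1. Set $X\gets\emptyset$.
> 2. While $X\ne V$, run the following *phase*.
>    - (a) For each component $C$ of $U-X$, find a 1/2-clique separator $K_C$ of $C$. If the chain component containing $C$ has a vertex $u\in X$, find a gate $Z_C$ from $u$ to $K_C$ in $U[C\cup\{u\}]$. Otherwise set $Z_C=\emptyset$. Let $K=\bigcup_C K_C$ and $Z=\bigcup_C Z_C$.
>    - (b) Run Shatter$(X\cup Z)$.
>    - (c) Run Shatter$(K)$.
>    - (d) Set $X\gets X\cup K$.
> 3. Output $\mathcal E_{\mathcal I}(G^*)$.

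### 5.2 Shattering a flower

The subroutine Shatter handles sets of the following shape.

**Definition 7** (Flower). A set $W\subseteq V$ is a *flower* if every chain component $H$ that meets $W$ has a *center* $u\in W\cap H$ such that $\{u\}\cup(W\cap C)$ is a clique for every component $C$ of $H-u$. These cliques are the *petals*.

For example, a set that meets each chain component in a clique (possibly empty) is a flower, with any choice of centers.

**Lemma 8.** *Let $W$ be a flower.*

1. *$W$ remains a flower after any further interventions.*
2. *One can find in polynomial time a consistent DAG $G$, and a listing $z_0,\dots,z_p$ of each petal, such that every $z_a\to z_{a+1}$ is a covered edge of $G$.*

The DAG puts each center first in its chain component, and the rest of each petal first in its own piece. Appendix A has the details.

> **Algorithm 2: Shatter$(W)$.**
>
> While $W$ is not shattered: find $G$ as in Lemma 8, perform a round for $G$, and update $U$.

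**Lemma 9.** *If $W$ is a flower, then Shatter$(W)$ performs at most $4(1+\log n)$ rounds in expectation, and its expected cost is at most $4(1+\log n)\cdot\overline\nu^{\max}(G^*)$.*

*Proof.* Let $F$ be the set of edges of $U$ with both endpoints in $W$. Each of them lies in exactly one petal, and $W$ is shattered exactly when $F=\emptyset$.

Condition on the history before a round. Call an edge $z_az_b$ of a petal, with $a<b$, *good* if the round cuts $z_az_{a+1}$. By Lemmas 5 and 8, the expected number of good edges is at least $\frac35|F|$.

An intervention that cuts $z_az_{a+1}$ puts one of these two vertices on the opposite side from $z_b$. So it cuts $z_az_b$ or $z_{a+1}z_b$ (the former if $b=a+1$). Charge the good edge $z_az_b$ to this cut edge. An edge $z_cz_b$ with $c<b$ can be charged only by itself and by $z_{c-1}z_b$. Hence the round removes at least $\frac3{10}|F|$ edges from $F$ in expectation.

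Let $T$ be the number of rounds, and let $F_t$ be the set $F$ after $\min(t,T)$ rounds. Since $7/10<2^{-1/2}$,
$$\Pr[T>t]\le\mathbb E|F_t|\le\tfrac12n^2\,2^{-t/2}.$$
Bounding the first $\lceil4\log n\rceil$ of these probabilities by 1 gives
$$\mathbb E[T]=\sum_{t\ge0}\Pr[T>t]\le\lceil4\log n\rceil+\tfrac12\sum_{s\ge0}2^{-s/2}\le4(1+\log n).$$
Whether a round takes place is determined by the history before it. Given that history, its expected cost is at most $\overline\nu^{\max}(G^*)$ by Lemma 5. So the expected total cost is at most $\mathbb E[T]\cdot\overline\nu^{\max}(G^*)$. $\square$

### 5.3 Proof of the main theorem

**Theorem 4** (restated). *For every DAG $G^*$, Algorithm 1 recovers $G^*$ from $\mathcal E(G^*)$ with probability one. It runs in expected polynomial time, and its expected cost is at most $8(1+\log n)^2\cdot\overline\nu^{\max}(G^*)$.*

*Proof.* We show by induction that $X$ is always shattered and that both calls receive flowers. The empty set is shattered. Suppose that $X$ is shattered at the start of a phase, and let $C$ range over the components of $U-X$ at that time.

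**The first call.** If a chain component $H$ contains a vertex $u\in X$, then the sets $C$ inside $H$ are the components of $H-u$, and each $\{u\}\cup Z_C$ is a clique. The other chain components avoid $X\cup Z$. So $X\cup Z$ is a flower, and step (b) shatters it.

After step (b), no chain component meets both $X$ and $K$. Otherwise $U$ would contain a path from some $u\in X$ to some $v\in K$. This path was already in $U$ at the start of the phase, and it contains no other vertex of $X$. So after leaving $u$ it stays in a single $C$, and $v\in K_C$. The path then meets the gate $Z_C$, which is impossible because $X\cup Z$ is shattered.

**The second call.** A chain component that meets $K$ now avoids $X$. It therefore lies in a single $C$ and meets $K$ in a subset of the clique $K_C$. So $K$ is a flower, and step (c) shatters it. Now $X$ and $K$ are both shattered, and no chain component meets both. Hence $X\cup K$ is shattered, which completes the induction.

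**The number of phases.** Every component of $U-(X\cup K)$ lies in a component of some $C-K_C$. So after $j$ phases, each component of $U-X$ has at most $n/2^j$ vertices. After at most $1+\lfloor\log n\rfloor$ phases we have $X=V$. Then $U$ has no edges, and the output is $G^*$.

There are at most $2(1+\log n)$ calls to Shatter. Applying Lemma 9 to each, conditionally on the history before it, gives the cost bound and an expected total of at most $8(1+\log n)^2$ rounds. In particular, the algorithm stops with probability one. Step (a) and the computation for each round take polynomial time. $\square$

## 6 Conclusion and discussion

Off-target search reduces to $O(\log n)$ calls to one subroutine, each of expected cost $O(\overline\nu^{\max}(G^*)\cdot\log n)$. The resulting ratio has the same order as the one that [CS23] obtained for weighted, on-target, single-vertex interventions, which are a special case of the model.

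**Open directions.** One logarithmic factor is necessary. On a path with unit-cost, on-target, single-vertex actions, the benchmark is 1 while search needs $\Omega(\log n)$ actions [CSB22, CS23]. We do not know whether the second factor can be removed.

## A Deferred proofs

**Lemma 6** (restated). *Let $H$ be a chordal graph, $u$ a vertex, and $K$ a clique not containing $u$. One can find in polynomial time a clique $Z\subseteq N(u)$ that meets every path from $u$ to $K$.*

*Proof.* If $K\subseteq N(u)$, take $Z=K$. Otherwise the nonempty clique $K\setminus N(u)$ lies in one component $B$ of $H-(\{u\}\cup N(u))$. Let $Z$ be the set of vertices outside $B$ that have a neighbor in $B$. Then $Z\subseteq N(u)$ and $K\subseteq B\cup Z$. A path from $u$ to $K$ either ends in $Z$ or enters $B$, which it can do only from $Z$.

Suppose that two vertices of $Z$ are nonadjacent, and take a shortest path between them with interior in $B$. Together with $u$, it forms a chordless cycle of length at least four, a contradiction. So $Z$ is a clique. $\square$

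**Lemma 8** (restated). *Let $W$ be a flower.*

1. *$W$ remains a flower after any further interventions.*
2. *One can find in polynomial time a consistent DAG $G$, and a listing $z_0,\dots,z_p$ of each petal, such that every $z_a\to z_{a+1}$ is a covered edge of $G$.*

*Proof.* (1) A later chain component $L$ that meets $W$ is an induced subgraph of a present chain component $H$, with center $u$ say. If $u\in L$, then each component of $L-u$ lies in a component of $H-u$, so $u$ is still a center. If $u\notin L$, then $L$ lies in one component of $H-u$, so $W\cap L$ is a clique.

(2) In each chain component $H$ that meets $W$, find a center $u$ by trying every vertex. For each component $C$ of $H-u$, list its petal as $z_0=u,z_1,\dots,z_p$ and extend this list to a perfect ordering of $H[C\cup\{u\}]$, using Theorem 2. Put $u$ first and concatenate the remainders of these orderings. There are no edges between different components $C$, so this is a perfect ordering of $H$. Give every other chain component any perfect ordering.

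By Theorem 1, these orderings define a consistent DAG $G$. The parents of $z_a$ in $G$ are $z_0,\dots,z_{a-1}$ together with the parents that all vertices of $H$ share in $\mathcal E_{\mathcal I}(G^*)$. Hence $\mathrm{Pa}(z_{a+1})=\mathrm{Pa}(z_a)\cup\{z_a\}$. $\square$
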